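# THE SMALLEST INITIAL BANDWIDTH FOR TWO-STEP ESTIMATION IN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step estimator of Fan and Zhang (1999) recovers a smooth coefficient function from an undersmoothed local linear fit. We determine how far the undersmoothing can go, for a scalar index, a fixed number $p\ge2$ of covariates, a locally continuous design and a compactly supported kernel. Let $\lambda\to\infty$ be the expected number of observations in an initial window, and let $m$ be the sample size times the second bandwidth. With bounded conditional fourth moments, the usual bias and variance expansions hold once $\lambda$ exceeds an explicit multiple of $\log m$. Below that multiple, some initial fits are singular. For continuous light-tailed covariates and kernels such as Epanechnikov's, with singular fits discarded, the expansions hold if and only if $\lambda-\frac12\log m-(2p-1)\log\log m\to\infty$. When the standardized errors are independent of the design and the bias does not dominate, the limit law at this threshold is the sum of a normal and a Cauchy variable, and below it the limit is Cauchy. Heavy-tailed covariates can create a second, polynomial threshold. A trimming rule removes both thresholds, provided that the squared covariates are uniformly integrable.

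*Key words and phrases.* Varying coefficient models, undersmoothing, local linear fit, sharp threshold, Cauchy limit, trimming.

## 1. Introduction.

### 1.1. Background.

In the varying coefficient model [Hastie and Tibshirani (1993)], one observes $n$ independent copies of $(U,X,Y)$ with

$$Y=a(U)^TX+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad \operatorname{var}(\varepsilon\mid U,X)=\sigma^2(U).\tag{1.1}$$

Here $U$ is a scalar with density $f$, $X\in\mathbb R^p$ with $p\ge2$, and $a=(a_1,\dots,a_p)^T$. Fan and Zhang (1999) showed that a two-step method estimates $a_p$ at its own optimal rate when it is smoother than the other coefficients. See Cai (2002) for a likelihood version and Park, Mammen, Lee and Lee (2015) for a review.

In the expansions of Fan and Zhang, the initial bandwidth $h_0$ enters the bias but not the variance. They therefore advise taking the smallest $h_0$ that their theorem permits. With $2r>4$ moments of the covariates, that theorem needs $h_0\gg n^{-1+2/r}$, a restriction which they regard as technical. We ask where the method really stops working, and what happens there.

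The usual proofs cannot answer this, because they require uniform consistency of the initial normal matrices. The uniform laws of Einmahl and Mason (2005) give it under $nh_0/\log n\to\infty$ for bounded variables, and under polynomial restrictions when only moments are available. Small bandwidth asymptotics [Cattaneo, Crump and Jansson (2014), Cattaneo and Jansson (2018)] describe other two-step estimators beyond their classical range, and there the limits are normal with an altered variance or bias.

Two lines of work point to a different kind of failure. Seifert and Gasser (1996) showed that sparse windows give a single local polynomial fit infinite unconditional variance. Graham and Powell (2012) studied averages of exactly identified regressions in panel data, where near singularity produces heavy tails and calls for trimming. These are the closest precedents for the mechanism below. In our problem the exactly identified fits form a vanishing fraction of many overlapping fits, and the issue is when they outweigh the rest. We know of no earlier sharp threshold or limit law for it.

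### 1.2. Estimation methods.

The first step fits all coefficients by local linear least squares with bandwidth $h_0$, at each design point $U_i$. The second step subtracts the fitted contribution of the first $p-1$ covariates from $Y_i$. It then estimates $a_p(u_0)$ by a local cubic fit with bandwidth $h_2$. Put

$$\lambda=2nh_0f(u_0),\qquad m=nh_2.$$

Under the regularity conditions of Section 4, which include $\lambda\to\infty$, we obtain the following.

First, let $\rho$ be the largest probability that $X$, given $U=u_0$, assigns to a hyperplane through the origin. The initial fits cease to be all nonsingular at $\lambda\sim(1-\rho)^{-1}\log m$. With bounded conditional fourth moments, the expansions of Fan and Zhang hold at every larger multiple of $\log m$. With fewer moments one more condition is needed, and it is necessary and sufficient when $X$ is independent of $U$.

Second, suppose that singular fits are discarded. For continuous light-tailed covariates and kernels such as Epanechnikov's, the expansions survive down to

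$$\lambda=\tfrac12\log m+(2p-1)\log\log m,$$

and no further. A window holding exactly $2p$ observations interpolates them, and its error has a tail of order $1/x$. Averaging does not shrink such errors. They leave a Cauchy component of order $\lambda^{2p-1}e^{-\lambda}$, which does not depend on $h_2$.

Third, discarding the initial fits that are noisier than a single observation restores the expansions, however slowly $\lambda$ grows.

### 1.3. Outline of the paper.

Section 2 explains how unstable initial fits are handled, and Section 3 gives formulas for the estimators. The asymptotic results are in Section 4. Section 5 applies them to three designs. Proofs are collected in Section 6.

## 2. Practical implementation with small windows.

An initial fit has $D=2p$ parameters, so its normal matrix may be singular. The simplest response is to omit the corresponding observation from the second step. We denote the resulting estimator by $\hat a_{\rm TS}$. It coincides with the estimator of Fan and Zhang whenever their formulas are defined.

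The quantity subtracted from $Y_i$ is a weighted sum of the responses. The *trimmed* estimator $\hat a_{\rm TR}$ also omits observation $i$ from the second step when the squares of these weights add up to more than one. This rule uses only the design and is unaffected by rescaling a covariate. Omitted observations still take part in the initial fits at other points.

## 3. Formulas for the estimators.

Write $|\cdot|$ for Euclidean length, and let $\tilde X$ be $X$ with its last coordinate replaced by zero. Set

$$t_i=\frac{U_i-u_0}{h_2},\quad s_{ik}=\frac{U_k-U_i}{h_0},\quad z_{ik}=\binom{X_k}{s_{ik}X_k},\quad \tilde z_i=\binom{\tilde X_i}{0}.$$

Let $\mathcal N=\{i:|t_i|<1\}$. The window of $i$ is $\mathcal W_i=\{k:|s_{ik}|<1\}$, and $N_i$ is its size. For a kernel $K$, the initial normal matrix is

$$G_i=\sum_kK(s_{ik})z_{ik}z_{ik}^T.$$

If $G_i$ is nonsingular, the quantity subtracted from $Y_i$ is $g_i^T\mathbf Y$, where $\mathbf Y=(Y_1,\dots,Y_n)^T$ and $g_{ik}=K(s_{ik})\tilde z_i^TG_i^{-1}z_{ik}$. These weights satisfy

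$$\sum_kg_{ik}z_{ik}=\tilde z_i,\qquad |g_i|^2\le\|K\|_\infty\,\tilde z_i^TG_i^{-1}\tilde z_i.\tag{3.1}$$

For $\hat a_{\rm TS}$, let $\mathcal R=\{i\in\mathcal N:G_i\text{ is nonsingular}\}$. For $\hat a_{\rm TR}$, require also that $|g_i|\le1$. The estimator is $P(0)$, where the cubic $P$ minimizes

$$\sum_{i\in\mathcal R}\{Y_i-g_i^T\mathbf Y-P(t_i)X_{ip}\}^2K(t_i).$$

It is set to zero if the minimizer is not unique.

Put $f_0=f(u_0)$, $\Omega=(r_{jl})=E(XX^T\mid U=u_0)$ and $\gamma_i=X_{ip}g_i$. With $\mathbf e_i$ the $i$th unit vector of $\mathbb R^n$, the estimator equals

$$\frac{\ell^T\mathbf Y}{mf_0r_{pp}},\qquad \ell=\sum_{i\in\mathcal R}\hat L(t_i)(X_{ip}\mathbf e_i-\gamma_i).\tag{3.2}$$

Here $\hat L(t)=(1,0,0,0)S^{-1}(1,t,t^2,t^3)^TK(t)$, and

$$S_{jl}=(mf_0r_{pp})^{-1}\sum_{i\in\mathcal R}X_{ip}^2t_i^{j+l}K(t_i),\qquad 0\le j,l\le3.$$

## 4. Main results.

Let $Q_u$ be the law of $X$ given $U=u$, and let $Q=Q_{u_0}$. In the following conditions, $u$ ranges over a neighborhood of $u_0$.

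1. The density $f$ is Lipschitz and $f_0>0$.
2. $Q_u\to Q$ in total variation as $u\to u_0$, the variable $|X|^2$ is uniformly integrable under the laws $Q_u$, and $\Omega$ is positive definite.
3. Each $a_j$ has two continuous derivatives, $a_p$ has four, and $\sigma$ is continuous and positive.
4. $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere.
5. $h_2\log n\to0$, $h_0=o(h_2^2)$ and $\lambda\to\infty$.

Only Theorem 3 uses the next two conditions.

6. Either $X=Z$, or $X$ consists of $Z$ and one coordinate equal to 1, where $Z$ has a conditional Lebesgue density $\varphi_u$. There is a positive density $\bar\varphi$, with $(1+|z|)^r\bar\varphi(z)$ bounded for every $r$, such that $\varphi_u\le C\bar\varphi$ and $\sup_z|\varphi_u-\varphi_{u_0}|/\bar\varphi\to0$ as $u\to u_0$.
7. $\int_{-1}^1K^{-b}<\infty$ for some $b>1/2$.

Condition 6 covers nondegenerate normal covariates whose mean and covariance are continuous in $u$. It also covers bounded covariates with a bounded density that are independent of $U$. Condition 7 covers the Epanechnikov and triangular kernels.

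Let $\mu_j=\int t^jK$ and $L(t)=(\mu_4-\mu_2t^2)K(t)/(\mu_4-\mu_2^2)$. Let $e_p$ be the last unit vector of $\mathbb R^p$, and let $\mathscr D$ denote the design. The expansions of Fan and Zhang are

$$\operatorname{bias}(\hat a\mid\mathscr D)=B_0h_2^4+o_P(h_2^4),\qquad \operatorname{var}(\hat a\mid\mathscr D)=v_n^2\{1+o_P(1)\},\tag{4.1}$$

where

$$B_0=\frac{a_p^{(4)}(u_0)}{24}\int t^4L,\qquad v_n^2=\frac{\sigma^2(u_0)\int L^2}{mf_0}\,e_p^T\Omega^{-1}e_p.$$

We first ask when the initial fits exist. Put $\rho=\sup_{v\ne0}Q(v^TX=0)$. Then $\rho<1$, since $E_Q(|X|^2;v^TX\ne0)\ge v^T\Omega v$ for every unit vector $v$.

**THEOREM 1.** *Assume conditions 1–5. If*

$$\liminf\,(1-\rho)\lambda/\log m>1,\tag{4.2}$$

*then, with probability tending to one, $G_i$ is nonsingular for all $i\in\mathcal N$. If instead $\limsup(1-\rho)\lambda/\log m<1$, then, with probability tending to one, $G_i$ is singular for some $i\in\mathcal N$ with $X_{ip}\ne0$.*

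The tails of the covariates act through the single variable $T=|X_p|\min(|X_p|,|\tilde X|)$. Let $\overline A_n$ and $\underline A_n$ be the supremum and infimum, over $|u-u_0|<h_2$, of

$$E\{\min(T^2/\lambda,\,m)\mid U=u\}.$$

**THEOREM 2.** *Assume conditions 1–5 and (4.2). If $\overline A_n\to0$, then $\hat a_{\rm TS}$ satisfies (4.1). Conversely, (4.1) implies $\underline A_n\to0$. If $\underline A_n\to\infty$, then $\operatorname{var}(\hat a_{\rm TS}\mid\mathscr D)/v_n^2\to\infty$ in probability.*

**REMARK 1.** When $X$ is independent of $U$, we have $\overline A_n=\underline A_n$, so the condition is necessary and sufficient. It holds whenever $E(T^2\mid U=u)$ is bounded, and in particular under bounded conditional fourth moments. The polynomial restriction of Fan and Zhang is then replaced by (4.2). Our condition 2 asks for continuity of $Q_u$, where they ask for smoothness of its second moments.

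We now go below (4.2). The Poisson approximation to the probability that $N_i=D$ is

$$q_n=e^{-\lambda}\lambda^{D-1}/(D-1)!,$$

and we put $c_n=q_n\sigma(u_0)\|L\|_1/r_{pp}$.

To describe such a window, take $s_1=0$, independent uniform variables $s_2,\dots,s_D$ on $(-1,1)$, and independent vectors $X_1,\dots,X_D$ with law $Q$. Define $\gamma\in\mathbb R^D$ by

$$\sum_{k=1}^D\gamma^{(k)}\binom{X_k}{s_kX_k}=X_{1p}\binom{\tilde X_1}{0}.\tag{4.3}$$

For a law $F$ with mean zero and variance one, let $\xi\sim F^{\otimes D}$ be independent of $\gamma$, and set

$$\kappa_F=\lim_{\theta\to0}|\theta|^{-1}\{1-E\exp(\mathrm i\theta\gamma^T\xi)\}.\tag{4.4}$$

Write $\kappa_0$ for its value when $F$ is standard normal. Let $\mathsf N$ and $\mathsf C$ be independent standard normal and standard Cauchy variables.

**THEOREM 3.** *Assume conditions 1–7. Then $\hat a_{\rm TS}$ satisfies (4.1) if and only if*

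$$\lambda-\tfrac12\log m-(2p-1)\log\log m\to+\infty.\tag{4.5}$$

*The limit (4.4) exists and lies in $(0,\infty)$. If $c_n/(v_n+c_n)\to w\in[0,1]$, then*

$$\frac{\operatorname{var}(\hat a_{\rm TS}\mid\mathscr D)}{(v_n+c_n)^2}\ \xrightarrow{d}\ (1-w)^2+\frac{w^2\kappa_0^2}{\mathsf N^2}.\tag{4.6}$$

*If, in addition, $nh_2^9=O(1)$ and $\varepsilon/\sigma(U)$ has law $F$ and is independent of $(U,X)$, then*

$$\frac{\hat a_{\rm TS}-a_p(u_0)-B_0h_2^4}{v_n+c_n}\ \xrightarrow{d}\ (1-w)\,\mathsf N+w\,\kappa_F\,\mathsf C.\tag{4.7}$$

**REMARK 2.** The cases $w=0$, $0<w<1$ and $w=1$ occur when the left side of (4.5) tends to $+\infty$, to a finite limit and to $-\infty$, respectively. Here $\rho=0$. The method therefore remains valid until $h_0$ is about half the bandwidth at which singular fits first appear.

**THEOREM 4.** *Under conditions 1–5, $\hat a_{\rm TR}$ satisfies (4.1).*

## 5. Examples.

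We take the Epanechnikov kernel, $U$ uniform on $[0,1]$, an interior point $u_0$, $h_2\asymp n^{-1/9}$ and $h_0$ as in condition 5.

*Example 1 (normal covariates).* Let $p=2$ and let $X$ be nondegenerate normal and independent of $U$, as in the simulations of Fan and Zhang. Take $h_0=c\log n/n$. With probability tending to one, singular fits are absent from $\mathcal N$ for $c>4/9$ and present for $c<4/9$. The expansions (4.1) hold exactly when $c>2/9$. For $c\le2/9$ and errors as in (4.7), the estimation error has exact order $n^{-2c}\log^3n$ and a Cauchy limit.

The scale $c_n$ changes quickly with $h_0$. The values $n=250$ and $h_0=0.03$ used in those simulations give $q_n\approx1.7\times10^{-4}$. Halving $h_0$ gives $q_n\approx0.039$.

*Example 2 (a binary covariate).* Let $X=(1,X_2)^T$, where $X_2$ is binary with a continuous success probability $e(u)\in(0,1)$. The first step is then local linear matching, whose finite sample instability was documented by Frölich (2004). Here $1-\rho=\min\{e(u_0),1-e(u_0)\}$, and Theorems 1, 2 and 4 apply. Theorem 3 does not cover this design, and we give no limit law for the untrimmed estimator below (4.2).

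*Example 3 (heavy tails).* Let $X$ be multivariate $t$ with $\nu\in(2,4)$ degrees of freedom, independent of $U$. Then $P(T>x)\asymp x^{-\nu/2}$, so that $\overline A_n\asymp m^{1-\nu/4}\lambda^{-\nu/4}$. Under (4.2), the expansions hold if and only if

$$\lambda\gg m^{4/\nu-1}.$$

Undersmoothing requires $\lambda=o(m^{7/8})$. The two requirements are compatible exactly when $\nu>32/15$. The trimmed estimator satisfies (4.1) for every $\nu>2$.

## 6. Proofs.

Constants $c,C>0$ do not depend on $n$. For vectors, $o_P$ and $O_P$ refer to the Euclidean norm. Put $\eta_M=\sup_uE(|X|^2;|X|>M\mid U=u)$, so that $\eta_M\to0$ as $M\to\infty$.

Two elementary facts will be used repeatedly. First, truncation at $M$ shows that for any random set $\mathcal A\subset\{k:|t_k|<2\}$,

$$\#\mathcal A=o_P(m)\quad\text{implies}\quad\sum_{k\in\mathcal A}|X_k|^2=o_P(m).\tag{6.1}$$

Second, $\gamma_i$ is supported on $\mathcal W_i$. Hence, for $|\theta_i|\le1$,

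$$\Big|\sum_{i\in\mathcal A}\theta_i\gamma_i\Big|^2\le\sum_{i\in\mathcal A}d_i|\gamma_i|^2,\qquad d_i=\#\{j\in\mathcal A:|U_j-U_i|<2h_0\}.\tag{6.2}$$

The first lemma bounds $G_i$ from below by counting observations. This is the idea of the small-ball method [Koltchinskii and Mendelson (2015)]. What we need is the exact exponent.

**LEMMA 1.** *Assume conditions 1–5 and fix $0<\delta<1-\rho$. There is $c>0$ such that the set*

$$\mathcal G=\{i\in\mathcal N:G_i\succeq c\lambda I,\ N_i>D\}$$

*has the following property for large $n$. Conditionally on any $D+1$ specified design points, including the $i$th with $i\in\mathcal N$, the probability that $i\notin\mathcal G$ is at most $e^{-(1-\rho-\delta)\lambda}$.*

**PROOF.** Let $s$ be uniform on $(-1,1)$, let $X\sim Q$ independently, and put $z=(X^T,sX^T)^T$. For a unit vector $v=(\alpha^T,\beta^T)^T$, the vector $\alpha+s\beta$ vanishes for at most one $s$. Thus $P(z^Tv=0)\le\rho$. For some $\eta=\eta(v)>0$, the set

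$$A_v=\{K(s)>\eta,\ |z^Tv|>2\eta,\ |z|<1/\eta\}$$

therefore has probability above $1-\rho-\delta/3$. On $A_v$ we have $|z^Tv'|>\eta$ whenever $|v'-v|<\eta^2$. Cover the unit sphere by finitely many such neighborhoods.

For each of their centers, count the unconditioned observations with $(s_{ik},X_k)\in A_v$. By conditions 1 and 2, this count is binomial with mean at least $(1-\rho-\delta/2)\lambda$. For every $\theta>0$, the probability that it is below $c_1\lambda$ is at most

$$\exp\{\theta c_1\lambda-(1-e^{-\theta})(1-\rho-\delta/2)\lambda\}.$$

Choose $\theta$ large and then $c_1$ small, and take a union bound. If all counts are at least $c_1\lambda$, then $G_i\succeq c_1(\min\eta)^3\lambda I$ and $N_i>D$. □

The next lemma confines all departures from (4.1) to the two sets

$$\mathcal L=\{i\in\mathcal R\cap\mathcal G:|X_i|^2>\lambda\},\qquad \mathcal B=\mathcal R\setminus\mathcal G.$$

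Put $H^2=\sum_{i\in\mathcal B}|\gamma_i|^2$ and $\ell_k^*=r_{pp}L(t_k)e_p^T\Omega^{-1}X_k$. By (3.2) and the weak law of large numbers,

$$\operatorname{var}(\hat a\mid\mathscr D)/v_n^2=\{1+o_P(1)\}\,|\ell|^2/|\ell^*|^2,\tag{6.3}$$

and $|\ell^*|^2/m$ converges in probability to a positive constant.

**LEMMA 2.** *Under conditions 1–5, for either estimator, $\sup|\hat L-L|=o_P(1)$ and*

$$\ell=\ell^*-\sum_{i\in\mathcal L\cup\mathcal B}\hat L(t_i)\gamma_i+o_P(\sqrt m),\tag{6.4}$$

$$\operatorname{bias}(\hat a\mid\mathscr D)=B_0h_2^4+o_P(h_2^4)+O_P(h_0^2H/\sqrt m).\tag{6.5}$$

**PROOF.** For $i\in\mathcal G$,

$$|g_{ik}|\le C|X_i||X_k|/\lambda,\qquad |g_i|\le C|\tilde X_i|/\sqrt\lambda.\tag{6.6}$$

For each fixed $M$, the set $\mathcal R$ thus eventually contains $\mathcal G_M=\{i\in\mathcal G:|X_i|\le M\}$. By Lemma 1, $\#(\mathcal N\setminus\mathcal R)=o_P(m)$. By (6.1), $S\to(\mu_{j+l})$ in probability, so the coefficients of $\hat L$ converge to those of $L$.

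Let $\bar r=E_Q(X_p\tilde X)=\Omega e_p-r_{pp}e_p$. Then $X_p-\bar r^T\Omega^{-1}X=r_{pp}e_p^T\Omega^{-1}X$. For (6.4) it suffices to prove, for $\Lambda(t)=t^jK(t)$ with $0\le j\le3$, that

$$\sum_{i\in\mathcal R\cap\mathcal G_{\sqrt\lambda}}\Lambda(t_i)\gamma_i=\big(\Lambda(t_k)\bar r^T\Omega^{-1}X_k\big)_{k\le n}+o_P(\sqrt m).\tag{6.7}$$

Only coordinates with $|t_k|<2$ are involved.

Put $\chi_i=|X_i|^21\{M<|X_i|\le\sqrt\lambda\}$. By (6.6), the terms with $|X_i|>M$ contribute at most $C|X_k|\lambda^{-1}\sum_{i\in\mathcal W_k}\chi_i$ to coordinate $k$. The term $i=k$ is at most $C|X_k|1\{|X_k|>M\}$. For the others, $E(\chi_i\mid U_i)\le\eta_M$ and $E(\chi_i^2\mid U_i)\le\lambda\eta_M$. The expected squared norm of this part is therefore at most $Cm(\eta_M+\eta_M^2)$.

For the terms with $|X_i|\le M$, let $\Gamma=\operatorname{diag}(\Omega,\mu_2\Omega)$ and

$$\Delta_i=\big\|\tfrac\lambda2G_i^{-1}1\{i\in\mathcal G\}-\Gamma^{-1}\big\|,\qquad \bar\Delta_k=\lambda^{-1}\sum_{i\in\mathcal W_k\cap\mathcal N}\Delta_i.$$

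The $\Delta_i$ are bounded. By condition 2 and the weak law, they tend to zero in probability given $U_i$, uniformly over $|t_i|<1$. Hence

$$E\sum_k\bar\Delta_k=E\sum_{i\in\mathcal N}\Delta_iN_i/\lambda=o(m).$$

Replacing $G_i^{-1}1\{i\in\mathcal G\}$ by $2\Gamma^{-1}/\lambda$ causes a squared error of at most $CM^4\sum_k|X_k|^2\bar\Delta_k^2$. Note that $\bar\Delta_k\le CN_k/\lambda$. For fixed $R$, the indices with $|X_k|\le R$ and $N_k\le R\lambda$ contribute $o(m)$ in expectation. The others contribute at most $CM^4m(\eta_R+R^{-1})$, because $X_k$ and $N_k$ are independent given $U_k$. The squared error is thus $o_P(m)$.

After the replacement, coordinate $k$ equals $\zeta_k^T\Omega^{-1}X_k$, where

$$\zeta_k=\frac2\lambda\sum_i\Lambda(t_i)K(s_{ik})X_{ip}\tilde X_i1\{|X_i|\le M\}.$$

Given $(U_k,X_k)$, its variance is $O(M^4/\lambda)$. Its mean is $\Lambda(t_k)\bar r+O(\eta_M)+o(1)$, uniformly, since $h_0/h_2\to0$. Letting $n\to\infty$ and then $M\to\infty$ proves (6.7).

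We turn to the bias. By (3.1) and Taylor's formula,

$$E(g_i^T\mathbf Y\mid\mathscr D)=\tilde X_i^Ta(U_i)+O\Big(h_0^2\sum_{k\ne i}|g_{ik}||X_k|\Big).$$

The second step reproduces cubics. Without the last remainder, its bias would be $B_0h_2^4+o_P(h_2^4)$ by the weak law. The remainder adds at most

$$O_P(h_0^2/m)\sum_{i\in\mathcal R}\sum_{k\ne i}|\gamma_{ik}||X_k|.$$

By (6.6), the part of this double sum with $i\in\mathcal G$ has expectation $O(m)$. By the Cauchy–Schwarz inequality, the part with $i\in\mathcal B$ is at most

$$H\Big(\sum_{i\in\mathcal N\setminus\mathcal G}\ \sum_{k\in\mathcal W_i\setminus\{i\}}|X_k|^2\Big)^{1/2}.$$

Lemma 1 bounds the expectation of the sum in parentheses by $Cm\lambda e^{-c\lambda}=o(m)$. Since $h_0^2=o(h_2^4)$, (6.5) follows. □

**PROOF OF THEOREM 1.** Under (4.2), Lemma 1 with small $\delta$ gives

$$P(\mathcal G\ne\mathcal N)\le Cme^{-(1-\rho-\delta)\lambda}\to0.\tag{6.8}$$

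For the converse, choose $v\ne0$ with $Q(v^TX=0)>\rho-\delta$. Place disjoint cells of length $2h_0+1/n$ in $(u_0-h_2,u_0+h_2)$, their number being of order $m/\lambda$. Mark an observation in a cell if $v^TX\ne0$ or if it lies in the central subinterval of length $1/n$. Call the cell successful if it has exactly one marked observation $i$, and that observation is central with $X_{ip}\ne0$. In that case $G_i(0^T,v^T)^T=0$, since $s_{ii}=0$.

A cell is successful with probability $nP_1(1-P_2)^{n-1}$, where $nP_1\to f_0Q(X_p\ne0)>0$ and $nP_2\le(1-\rho+\delta)\lambda+O(1)$. For small $\delta$, the expected number of successful cells tends to infinity. Two cells are both successful with probability $n(n-1)P_1P_1'(1-P_2-P_2')^{n-2}$. This is at most $1+o(1)$ times the product of their probabilities, and Chebyshev's inequality completes the proof. □

**PROOF OF THEOREM 2.** We have $\tilde z_i=z_{ii}-X_{ip}(e_p^T,0^T)^T$ and $z_{ii}^TG_i^{-1}z_{ii}\le1/K(0)$. Hence (3.1) gives $|g_i|\le C(1+|X_{ip}|/\sqrt\lambda)$ on $\mathcal G$. Together with (6.6), this yields

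$$|\gamma_i|\le C(|X_{ip}|+T_i/\sqrt\lambda),\qquad i\in\mathcal G.$$

Given $(U_i,X_i)$, the expected number of other observations within $2h_0$ of $U_i$ with $|X|^2>\lambda$ is at most $C\eta_{\sqrt\lambda}$. With $d_i$ defined by (6.2) for $\mathcal L$, it follows that

$$E\sum_{i\in\mathcal L}\min(1,d_i|\gamma_i|^2/m)\le C(\eta_{\sqrt\lambda}+\overline A_n).\tag{6.9}$$

This bound does not use (4.2). If $\overline A_n\to0$, it shows that $\ell'=\sum_{i\in\mathcal L}\hat L(t_i)\gamma_i$ is $o_P(\sqrt m)$. By (6.8), $\mathcal B$ is empty with probability tending to one. Lemma 2 now gives (4.1).

For the converse, the support of $\ell'$ has expected size at most $Cm\eta_{\sqrt\lambda}=o(m)$. By (6.1) and (6.4),

$$|\ell|=(|\ell^*|^2+|\ell'|^2)^{1/2}+o_P(\sqrt m).\tag{6.10}$$

Call $i$ *solitary* if no other observation within $2h_0$ has $|X|^2>\lambda$, and $\sum_{k\in\mathcal W_i\setminus\{i\}}|X_k|^2\le2\lambda\operatorname{tr}\Omega$. Given $(U_i,X_i)$, this has probability $1-o(1)$, uniformly. Project the identity $\sum_kg_{ik}X_k=\tilde X_i$ on the orthogonal complement of $X_i$. For solitary $i\in\mathcal L$ we obtain

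$$|\tilde X_i||X_{ip}|/|X_i|\le|g_i|(2\lambda\operatorname{tr}\Omega)^{1/2},$$

so that $|\gamma_i|^2\ge cT_i^2/\lambda$. The support of this $\gamma_i$ meets that of no other member of $\mathcal L$.

Choose $t_0>0$ such that $L\ge L(0)/2>0$ on $[-t_0,t_0]$, and put

$$\Xi=\sum_i1\{|t_i|\le t_0,\ |X_i|^2>\lambda\}\min\{1,T_i^2/(m\lambda)\}.$$

The terms that are not solitary have total expectation $o(E\Xi)$. Hence $|\ell'|^2/m\ge c\{\Xi-o_P(E\Xi)\}$ with probability tending to one. Uniform integrability gives $\sup_uE(T^2/\lambda;|X|^2\le\lambda\mid U=u)\to0$, so $E\Xi\ge c\underline A_n-o(1)$.

Finally, $\Xi$ is a sum of independent variables in $[0,1]$, and so $\operatorname{var}\Xi\le E\Xi$. The Paley–Zygmund inequality gives $P(\Xi\ge E\Xi/2)\ge E\Xi/\{4(1+E\Xi)\}$. Moreover, $\Xi/E\Xi\to1$ in probability if $E\Xi\to\infty$. Both remaining assertions follow from (6.3) and (6.10). □

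For Theorem 3 we need the behavior of windows with $D$ or $D+1$ points. In the setting of (4.3), add one more independent pair $(s_{D+1},X_{D+1})$ and put $z_k=(X_k^T,s_kX_k^T)^T$. Write $\bar E$ and $\bar P$ when the covariates are generated from $\bar\varphi$.

**LEMMA 3.** *Assume conditions 4, 6 and 7.*

(a) *Let $\varsigma^2$ be the least eigenvalue of $\sum_{k=1}^{D+1}K(s_k)z_kz_k^T$. Then $\bar E(|X_1|^2/\varsigma)^r<\infty$ for some $r\in(1,2)$.*

(b) *With $s=(s_2,\dots,s_D)$, the function $\bar\kappa(s)=\sup_{x>0}x\,\bar E\{\min(1,|\gamma|^2/x^2)\mid s\}$ is integrable.*

(c) *The limit (4.4) exists and lies in $(0,\infty)$.*

**PROOF.** *Small-ball bounds.* For an orthogonal projection $\Pi$ of rank $j\in\{1,2\}$,

$$\bar P\{|\Pi X|\le\eta(1+|X|^2)\}\le C\eta^j.\tag{6.11}$$

Without an intercept, this follows by summing volumes over dyadic shells. With an intercept, first multiply $X$ by an independent uniform variable on $[1,2]$. The product has a bounded, rapidly decreasing density on $\mathbb R^p$, and the same argument applies.

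Let $|\alpha|^2+|\beta|^2=1$, and let $\tau$ be the smaller singular value of the $p\times2$ matrix $(\alpha,\beta)$. The set $\{|y|\le2:|\alpha+y\beta|\le\eta\}$ has length at most $C\eta$, and $|\alpha+y\beta|\ge\tau$ for all $y$. By (6.11), the ratio $(1+|X|^2)/(|\alpha^TX|+|\beta^TX|)$ exceeds $x$ with probability at most $C\min\{x^{-1},(\tau x)^{-2}\}$. Consequently,

$$\int_{-2}^2\frac{dy}{|\alpha+y\beta|}+\bar E\frac{1+|X|^2}{|\alpha^TX|+|\beta^TX|}\le C\log(e/\tau).\tag{6.12}$$

*A random shift.* Take $y_1$ uniform on $(-1,1)$, independent of everything else, and put $y_k=y_1+s_k$. The $y_k$ lie in $[-2,2]$ and have a constant joint density on a convex set. Replace $z_k$ by the row $(X_k^T,y_kX_k^T)$, and replace $(\tilde X_1^T,0)$ by $(\tilde X_1^T,y_1\tilde X_1^T)$. This leaves $\gamma$ unchanged and changes $\varsigma$ by a factor bounded away from zero and infinity.

*General position.* Choose a basis $x_1,\dots,x_p$ of $\mathbb R^p$, with intercept coordinates equal to 1 if there is an intercept. Label it so that $e_p$ has a nonzero coefficient on $x_2$. Using each $x_j$ twice shows that, for distinct $y_k$, the determinant of $D$ rows is a nonzero polynomial in the covariates.

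Next form $D-1$ rows by using each of $x_3,\dots,x_p$ at two locations, and $x_1$, $x_2$, $(x_1+x_2)/2$ at the locations $0$, $1$, $1/2$. Their normal $(\alpha^T,\beta^T)^T$ is determined, up to scale, by

$$x_1^T(\alpha+y\beta)=y,\qquad x_2^T(\alpha+y\beta)=y-1,\qquad x_j^T(\alpha+y\beta)=0\quad(j\ge3).\tag{6.13}$$

Here $\alpha$ and $\beta$ are linearly independent. For $D-1$ random rows the unit normal is given by cofactors. Therefore $\tau^2\ge|\alpha|^2|\beta|^2-(\alpha^T\beta)^2$, and the right side is a ratio of nonzero polynomials.

A nonzero polynomial $P$ of degree at most $d$ satisfies

$$\operatorname{Leb}\{x\in B:|P(x)|\le\eta\sup\nolimits_B|P|\}\le C\eta^{1/d}$$

on every unit cube $B$, with $C$ depending only on $d$ and the dimension [Carbery and Wright (2001)]. For fixed $P$, $\sup_B|P|$ is bounded below uniformly in $B$, since translation preserves the terms of highest degree. Summing over cubes shows that $\log(e/\tau)$ has all moments, with respect to $\bar\varphi$ in the covariates and Lebesgue measure on $[-2,2]$ in the locations.

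*Part (a).* We use the maximal volume principle of Goreinov and Tyrtyshnikov (2001). Multiply row $k$ by $K(s_k)^{1/2}$, and choose the $D-1$ rows that span the largest volume. By the Cauchy–Binet formula, this volume is at least $c$ times the product of the $D-1$ largest singular values. Any $D$ rows span a volume at most the product of all $D$ singular values. Each of the two remaining rows is thus within $C\varsigma$ of the span of those chosen. Hence

$$\varsigma^{-2\theta}\le C\sum_{j<k}\ \prod_{l\in\{j,k\}}K(s_l)^{-\theta/2}|X_l^T(\alpha+y_l\beta)|^{-\theta},$$

where $(\alpha,\beta)$ is the unit normal to the rows other than $j$ and $k$. This normal does not depend on the kernel weights.

Take $1/2<\theta<2b/(2b+1)$. Integrate over $X_j$ and $X_k$ by (6.11), then over $y_k$, and then over $y_j$. The last two integrals are bounded by Hölder's inequality and condition 7, because $\theta/\{1-\theta/(2b)\}<1$. When $j=1$, its kernel weight is the constant $K(0)$. Thus $\bar E\varsigma^{-2\theta}<\infty$. Since $X_1$ has all moments, (a) holds for $1<r<2\theta$.

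*Part (b).* Now use $D$ rows. Fix $k$ and let $(\alpha,\beta)$ be the unit normal to the other rows. Then

$$\gamma^{(k)}=\frac{X_{1p}\tilde X_1^T(\alpha+y_1\beta)}{X_k^T(\alpha+y_k\beta)},\qquad |\gamma^{(k)}|\le\frac{2|X_1|^2}{|X_k^T(\alpha+y_k\beta)|}.\tag{6.14}$$

By (6.11), the expectation of $x\min\{1,(\gamma^{(k)}/x)^2\}$ over $X_k$ is at most

$$C(1+|X_1|^21\{k\ne1\})/|\alpha+y_k\beta|,$$

for every $x>0$. This bound is integrable, by (6.12) and the moments of $\log(e/\tau)$. Summing over $k$ and conditioning on $s$ proves (b).

*Part (c).* Let $\Phi(v)=1-E\exp(\mathrm iv^T\xi)$, so that $|\Phi(v)|\le C\min(1,|v|^2)$. Write $\Phi=\sum_k\Phi_k$, with $\Phi_k(v)=\Phi(v)v_k^2/|v|^2$. Each $\Phi_k$ is continuous and bounded by $C\min(1,v_k^2)$.

In the $k$th term, fix all variables except $y_k$, which then ranges over an interval. By Cramer's rule, $\gamma$ is a polynomial in $y_k$ divided by a determinant that is affine in $y_k$. By general position, this determinant almost surely does not vanish at the endpoints. If it has a root $y^*$ in the interval, let $\omega_k$ be the residue of $\gamma$ there. Otherwise put $\omega_k=0$. Then, as $x\to\infty$,

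$$x\int\Phi_k(\gamma/x)\,dy_k\to\int_{\mathbb R}\Phi_k(\omega_k/u)\,du=\pi\frac{(\omega_k^{(k)})^2}{|\omega_k|^2}E_\xi|\omega_k^T\xi|,\tag{6.15}$$

with limit zero if $\omega_k=0$. Without a root, this holds because $\gamma$ is bounded. With a root, substitute $u=x(y_k-y^*)$ and use dominated convergence. The imaginary part cancels between $u$ and $-u$, and $\int\{1-\cos(a/u)\}\,du=\pi|a|$.

By (6.14), the modulus of the left side of (6.15) is at most $C|X_1|^2/(|\alpha^TX_k|+|\beta^TX_k|)$ for all $x$. This is integrable by (6.12). Hence $xE\Phi(\gamma/x)$ has a finite nonnegative limit. Complex conjugation handles negative $\theta$ in (4.4).

For positivity take $k=D$. Since $X_1^T(\alpha+y_1\beta)=0$, the numerator in (6.14) equals $-X_{1p}^2e_p^T(\alpha+y_1\beta)$. By (6.13) and the labeling of the basis, both this numerator and $X_1^T\beta$ are almost surely nonzero. The root $y^*=-X_D^T\alpha/X_D^T\beta$ equals $y_1$ when $X_D=X_1$. It therefore lies in $(y_1-1,y_1+1)$ for $X_D$ in a neighborhood of $X_1$, and that neighborhood almost surely has positive $Q$-measure. The limit (6.15) is thus positive on a set of positive measure. □

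**PROOF OF THEOREM 3.** Put $x=mf_0q_n$ and $b_n=\sqrt m+x$, so that $b_n/m\asymp v_n+c_n$. Condition 6 gives $\rho=0$ and $\overline A_n\to0$. By (6.9), $\mathcal L$ contributes $o_P(\sqrt m)$ to (6.4).

We may argue along subsequences. If $\lambda>2\log m$, then $w=0$ and $\mathcal B$ is empty with probability tending to one. Only Step 4 is then needed, with $\mathcal I$ empty and $H=0$. Assume therefore that $\lambda\le2\log m$.

Almost surely, $G_i$ is nonsingular exactly when $N_i\ge D$. Split $\mathcal B$ into $\mathcal S=\{i\in\mathcal N:N_i=D\}$ and $\mathcal B'=\mathcal B\setminus\mathcal S$.

*Step 1: windows with more than $D$ points.* For $i\in\mathcal B'$, (3.1) gives $|\gamma_i|\le C|X_i|^2/\varsigma$, where $\varsigma$ is computed from $i$ and any $D$ other points of its window. Sum over the choices of these points, and apply Lemma 1 conditionally on them and on the $i$th point. Lemma 3(a) gives

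$$E\sum_{i\in\mathcal B'}|\gamma_i|^r\le Cm\lambda^De^{-(1-\delta)\lambda}\le Cb_nm^{3\delta}.$$

Choose $6\delta<r-1$. Since $r<2$ and $b_n\ge\sqrt m$, we obtain $\sum_{\mathcal B'}|\gamma_i|^2=O_P(b_n^2m^{-c})$. A binomial tail bound gives $\max_id_i=O_P(\log m)$. By (6.2), $\mathcal B'$ contributes $o_P(b_n)$ to (6.4).

*Step 2: overlap among windows with $D$ points.* For $i\in\mathcal S$, let $s_i\in(-1,1)^{D-1}$ list the relative positions of the other points in its window. We have $\lambda h_2\to0$ and $nh_0^2\to0$. Hence, uniformly over $|t_i|<1$, the probability that $i\in\mathcal S$ given $U_i$ is $q_n\{1+o(1)\}$. Given also $i\in\mathcal S$, the density of $s_i$ is $2^{1-D}\{1+o(1)\}$.

By Lemma 3(b), for every $R>0$,

$$E\sum_{i\in\mathcal S}\min\{1,|\gamma_i|^2/(Rx)^2\}\le C/R.$$

Thus $\sum_{\mathcal S}|\gamma_i|^2=O_P(x^2)$ and $H=O_P(b_n)$.

A half-open interval of length $h_0$ that contains a member of $\mathcal S$ contains at most $D$ observations. Hence $d_i\le4D$ for the set $\mathcal S$. Let $\mathcal I$ consist of its members with $d_i=1$.

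Suppose that $i\in\mathcal S\setminus\mathcal I$, and let $\eta$ be the smallest absolute coordinate of $s_i$. The window of another member of $\mathcal S$ then contains one of the two intervals $U_i\pm(h_0,(1+\eta)h_0)$. That interval holds at most $D$ points. Given $U_i$, $s_i$ and $i\in\mathcal S$, its count is binomial with mean of order $\eta\lambda$, so this event has probability tending to zero. Dominated convergence gives

$$E\sum_{i\in\mathcal S\setminus\mathcal I}\bar\kappa(s_i)=o(x).\tag{6.16}$$

The set $\mathcal I$ depends only on $\mathbf U=(U_1,\dots,U_n)$. By Lemma 3(b) and (6.16), $\sum_{\mathcal S\setminus\mathcal I}|\gamma_i|^2=o_P(x^2)$.

Let $\ell^\circ$ be $\ell^*$ with its coordinates in $\bigcup_{i\in\mathcal I}\mathcal W_i$ set to zero. There are $O_P(x)=o_P(m)$ such coordinates. Using (6.1), (6.2) and $\sup|\hat L-L|=o_P(1)$, we arrive at

$$\ell=\ell^\circ-\sum_{i\in\mathcal I}L(t_i)\gamma_i+o_P(b_n).\tag{6.17}$$

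The vectors $\ell^\circ$ and $\gamma_i$, $i\in\mathcal I$, have disjoint supports.

*Step 3: the Cauchy component.* If $w=0$, the sum in (6.17) is $o_P(b_n)$. Suppose that $w>0$, so that $x\to\infty$. Let $\xi\sim F^{\otimes n}$ be independent of the design, fix $\theta$, and put

$$\phi_i=1-E[\exp\{\mathrm i\theta L(t_i)\gamma_i^T\xi/x\}\mid\mathbf U].$$

Let $\Psi_n(t,s)=xE\{\Phi(\theta L(t)\gamma/x)\mid s\}$, computed in the model (4.3). Then $|\Psi_n|\le C\bar\kappa$, and condition 6 gives

$$x\phi_i=\Psi_n(t_i,s_i)+o(1)\bar\kappa(s_i)$$

uniformly. By Lemma 3(c), $\int_{-1}^1E\Psi_n(t,s)\,dt\to|\theta|\kappa_F\|L\|_1$.

For two disjoint windows, the multinomial formula shows that the probabilities and densities of Step 2 multiply, up to a factor $1+o(1)$. Each member of $\mathcal S$ is within $2h_0$ of at most $4D$ members. A sum over $\mathcal S$ of uniformly bounded functions of $(t_i,s_i)$ therefore has variance $O(x)+o(x^2)$. Apply this to $\Psi_n1\{\bar\kappa\le R\}$, and let $R\to\infty$ using the integrability of $\bar\kappa$. With (6.16), this gives

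$$\sum_{i\in\mathcal I}\phi_i\xrightarrow{P}|\theta|\kappa_F\|L\|_1.$$

Integrability also gives $\sum|\phi_i|=O_P(1)$ and $\max|\phi_i|=o_P(1)$. The windows in $\mathcal I$ are independent given $\mathbf U$, so

$$E\Big[\exp\Big\{\frac{\mathrm i\theta}{x}\sum_{i\in\mathcal I}L(t_i)\gamma_i^T\xi\Big\}\,\Big|\,\mathbf U\Big]=\prod_{i\in\mathcal I}(1-\phi_i)\xrightarrow{P}e^{-|\theta|\kappa_F\|L\|_1}.\tag{6.18}$$

*Step 4: conclusion.* For normal $F$, the expectation of the left side of (6.18) is the Laplace transform of $x^{-2}\sum_{\mathcal I}L(t_i)^2|\gamma_i|^2$ at $\theta^2/2$. Since $E\exp\{-\theta^2c^2/(2\mathsf N^2)\}=e^{-c|\theta|}$, this sum converges in law to $\kappa_0^2\|L\|_1^2/\mathsf N^2$. Together with (3.2) and (6.17), this proves (4.6).

For (4.7), write $\varepsilon_k=\sigma(U_k)\xi_k$. By the conditional Chebyshev inequality, we may ignore the remainder in (6.17) and replace $\sigma(U_k)$ by $\sigma(u_0)$. Given $\mathbf U$, the variables $\ell_k^\circ\xi_k$ are independent and centered, with uniformly integrable squares. Lindeberg's theorem gives the normal component. Given $\mathbf U$, it is independent of the sum in (6.18), which gives the Cauchy component. By (6.5), the bias differs from $B_0h_2^4$ by $o_P(b_n/m)$. Here we use $h_2^4=O(m^{-1/2})$ and, when $\lambda\le2\log m$, that $h_0^2\sqrt m\to0$.

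If $w=0$, then $H=O_P(\sqrt m)$, and (6.5) and (4.6) give (4.1). Along any subsequence with $w>0$, (4.6) contradicts (4.1). Hence (4.1) holds if and only if $\sqrt m\,\lambda^{D-1}e^{-\lambda}\to0$.

Finally, the function $\lambda-(D-1)\log\lambda$ has derivative tending to one. At $\lambda=\frac12\log m+(D-1)\log\log m$, it equals $\frac12\log m+(D-1)\log2+o(1)$. The last condition is therefore equivalent to (4.5). □

**PROOF OF THEOREM 4.** Now $|\gamma_i|\le|X_{ip}|$ for all $i\in\mathcal R$, so $H=O_P(\sqrt m)$. The count used for (6.9) gives $E\sum_{\mathcal L}d_i|\gamma_i|^2\le Cm\eta_{\sqrt\lambda}$. Applying Lemma 1 conditionally on each pair of neighboring observations gives $E\sum_{\mathcal B}d_i|\gamma_i|^2\le Cm\lambda e^{-c\lambda}$. Both bounds are $o(m)$. The theorem follows from (6.2), (6.3) and Lemma 2. □
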